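# Heritable Mistakes Can Be Evolutionarily Stable in an N-Person Repeated Public Goods Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mistakes are known to stabilize conditional cooperation when their rate is imposed from outside. This study asks whether selection would preserve them. Players observe only the total contribution and do not notice their own mistakes. Their mistake rates are heritable, cost nothing to change, and may depend on the whole history of totals. Mutants appear one type at a time. Consider large groups with a fixed return $\beta$ per head and a cost $c>\beta$, and a continuation probability bounded away from zero. We show that a trigger strategy tolerating a fixed fraction of failures has a positive mistake rate that repels every behaviorally distinct mutant, up to a sharp expected game length of $(1-\beta/c)^2\log n$. Below this threshold, a forgiving version is evolutionarily stable with no neutral mutants, has a uniform invasion barrier, and can be nearly efficient. By contrast, no strategy is evolutionarily stable if the stage game is fixed and repeated long enough, or if players notice their own mistakes.

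**Keywords**: Evolutionary stability; Repeated public goods game; Heritable mistakes; Group size

## 1 Introduction

Repetition supports cooperative equilibria in social dilemmas, but it does not make them evolutionarily stable. In the repeated prisoner's dilemma, stability fails for pure strategies (Boyd & Lorberbaum, 1987) and their finite mixtures (Farrell & Ware, 1989). Lorberbaum (1994) showed that every completely probabilistic strategy can be invaded by a single deviant strategy. Yao (1996) obtained negative results for $n$ players, and García & van Veelen (2018) describe the resulting turnover of equilibria.

A standard remedy is to introduce mistakes, which expose hidden differences between strategies to selection (Boyd, 1989; Leimar, 1997; Choi, 2007). Choi & Huhh (2021) apply it to the public goods game of Boyd & Richerson (1988). Their cooperators sometimes fail to contribute without noticing. Each tolerant strategy $T_k$ is then stable against the other threshold strategies when the mistake rate lies in a band $(\underline\varepsilon_k,\overline\varepsilon_k)$, where $\underline\varepsilon_k>0$.

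The positive lower end of this band raises a question that does not seem to have been asked. Tolerant cooperation needs a minimum supply of mistakes, yet carelessness is itself a trait. If accuracy is free and heritable, does selection maintain the supply?

We show that it can. Section 2 finds that selection among constant rates leads to $\underline\varepsilon_k$. Section 3 admits mutants with unlimited memory and determines, with a sharp constant, how long the game can be before they invade a large group. It also constructs a completely probabilistic strategy that repels every single deviant strategy. We know of no earlier evolutionarily stable strategy in an indefinitely repeated social dilemma that needs neither imposed noise, nor complexity costs, nor a bound on the mutants' memory.

Section 4 marks the limits of this result. In particular, the players' ignorance of their own mistakes, which Choi and Huhh assume for simplicity, is indispensable. This is why there is no conflict with Lorberbaum's theorem, or with the instability of belief-free equilibria (Heller, 2017), where players know their own actions.

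## 2 An $n$-Person Public Goods Game with Heritable Mistakes

Groups of $n\ge3$ are drawn at random from an infinite population. A contribution costs $c$ and gives $\beta=b/n$ to every member, where $c<b<nc$. Its net cost is $\gamma=c-\beta$. The game continues with probability $\delta\in(0,1)$, so the expected number of rounds after the first is $H=\delta/(1-\delta)$.

After each round, players learn only the total number $X$ of contributions. A history $h$ is a finite sequence of totals, with length $|h|$. A strategy $\sigma$ assigns a contribution probability $\sigma(h)\in[0,1]$ to every history, and contributions are independent given the history. Cooperating with mistake rate $\varepsilon$ means $\sigma(h)=1-\varepsilon$. Perfect accuracy is allowed.

Let $\sigma$ be the resident and $\tau$ a mutant. Let $d_j$ be the payoff of a mutant with $j$ mutant partners minus that of a resident with $j$ mutant partners. At population share $\mu$, the mutant's advantage is

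$$W(\mu)=\sum_{j=0}^{n-1}\binom{n-1}{j}\mu^j(1-\mu)^{n-1-j}d_j .$$

We say that $\sigma$ *repels* $\tau$ if $W(\mu)<0$ for all small $\mu>0$, and that $\tau$ *invades* if $W(\mu)>0$ for all small $\mu>0$. The first nonzero $d_j$ decides which happens (Broom et al., 1997). A strategy is *evolutionarily stable* if it repels every other strategy. It has a *uniform invasion barrier* if one range of $\mu$ serves for all mutants.

Let $v(h)$ be the expected payoff from $h$ onward in a group of residents. The quantity $\delta E\,v(hX)$ is symmetric in the members' current contribution probabilities and affine in each. At the point where they all equal $\sigma(h)$, denote its first partial derivative by $g(h)$ and its mixed second derivative by $-a(h)$. Call $h$ *free* if $0<\sigma(h)<1$ and $g(h)=\gamma$.

Finally, put $u=\tau-\sigma$. Let $w_j(h)$ be the probability of $h$ in a group containing $j$ mutants, given that the game lasts long enough.

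**Lemma 1.** *We have $d_0=\sum_h\delta^{|h|}w_1u\,(g-\gamma)$. If $u=0$ at every non-free history with $w_1+w_2>0$, then $d_0=0$ and*

$$d_1=\sum_h\delta^{|h|}\left[c\,u\,(w_2-w_1)-a\,u^2w_2\right].\tag{1}$$

*Proof.* Since $v$ is bounded, telescoping shows that a player's payoff in a group with $j$ mutants is

$$v(\emptyset)+\sum_h\delta^{|h|}w_j(h)\left[\text{expected stage payoff}+\delta E\,v(hX)-v(h)\right].\tag{2}$$

With one mutant, the bracket is $u(g-\gamma)$ for the mutant and $u(g+\beta)$ for a resident. With two mutants, it is $u(2g+\beta-\gamma)-au^2$ for each mutant. When $g=\gamma$, these three expressions are $0$, $cu$ and $cu-au^2$. ∎

The strategy $T_k(\varepsilon)$ contributes with probability $p=1-\varepsilon$ as long as every total has exceeded $k$, and never afterward. It tolerates $m=n-1-k$ failures per round. As in the payoff formulas of Choi and Huhh, a breakdown is permanent.

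Let $S$ be the probability of at most $m$ failures among $n$ residents, and put $D=1-\delta S$ and $\psi=\binom{n-1}{m}\varepsilon^mp^k$. Before the breakdown,

$$v=\frac{(b-c)p}{D},\qquad g=\delta v\psi,\qquad a=g\,\frac{m-(n-1)\varepsilon}{(n-1)\varepsilon p},\tag{3}$$

where the last formula requires $0<\varepsilon<1$. The *band* is the set of rates at which $T_k(\varepsilon)$ earns more than a lone unconditional defector would.

**Proposition 1.** *Let $1\le k\le n-2$ and $\varepsilon^\circ=\frac{m}{n-1}(1-\frac cb)$. The band is nonempty if and only if it contains $\varepsilon^\circ$. In that case it is an interval $(\underline\varepsilon_k,\overline\varepsilon_k)$ with endpoints in $(0,1)$, and the following hold for mutants $T_k(\varepsilon')$.*

*(i) Inside the band, every lower rate invades. Outside its closure, every higher rate invades.*

*(ii) The rate $\overline\varepsilon_k$ is invaded by all nearby rates. The rate $\underline\varepsilon_k$ repels all nearby rates, and it repels all other rates if $\underline\varepsilon_k<\frac{m}{n-1}(1-\frac{c}{b-\beta})$.*

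*Proof.* Before the breakdown $u=\varepsilon-\varepsilon'$, so $d_0$ has the sign of $uG(\varepsilon)$, where

$$G=D(g-\gamma)=\delta(b-c)p\psi-\gamma D .$$

The defector has $\varepsilon'=1$, so the band is $\{G>0\}$. From $dS/d\varepsilon=-n\psi$ we obtain

$$G'(\varepsilon)=\delta\psi\left[(b-c)m/\varepsilon-(n-1)b\right].$$

Thus $G$ increases up to $\varepsilon^\circ$ and then decreases. Since $G(0)$ and $G(1)$ are negative, this proves the description of the band and (i).

At either endpoint, the histories before the breakdown are free. Over these histories, $\sum\delta^{|h|}w_j$ is a geometric series with sum $1/D_j$, where

$$vD_1=(b-c)p-\gamma u,\qquad vD_2=(b-c)p-2\gamma u+au^2.$$

Eq (1) gives

$$d_1=\frac{u^2}{vD_1D_2}\left[c\gamma-a\big((b-c)p+\beta u\big)\right].$$

At $u=0$ the bracket equals $\gamma b(1-\varepsilon^\circ/\varepsilon)$, which settles the nearby rates. At $\underline\varepsilon_k$ we have $a>0$, so the bracket is largest at $u=-p$. It is negative there exactly under the stated inequality. ∎

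A stable and an unstable point of indifference also occur in one-shot threshold games (Palfrey & Rosenthal, 1984; Bach et al., 2006; Peña et al., 2023). Repetition adds a difficulty absent from those games, because a mutant can respond to what it has seen.

## 3 An $n$-Person Public Goods Game and History-Dependent Mistakes

### 3.1 Introducing history-dependent mutants

At $\underline\varepsilon_k$, a lone mutant loses nothing by changing its behavior before the breakdown. Its fate depends on the two terms of Eq (1).

The first term can favor the mutant. By varying its accuracy and watching the totals, it obtains evidence about whether another mutant is present, and it can contribute more when one probably is. This is a statistical form of the secret handshake of Robson (1990). The second term works against the mutant. When $a>0$, contributions are substitutes in preventing a breakdown, so two mutants lose by deviating in the same direction.

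Throughout this section, $c$ and $\beta\in(0,c)$ are fixed and $n\to\infty$. The threshold satisfies $k/n\to\rho\in(0,1)$. The continuation probability may depend on $n$ but is bounded away from zero. With natural logarithms, put

$$H^*=(1-\beta/c)^2\log n .$$

### 3.2 The stability of the $T_k$ strategy

A *silent variant* of $T_k(\varepsilon)$ differs from it only after someone has contributed following the breakdown. Such histories never occur in a population of the two strategies, so silent variants are neutral.

**Proposition 2.** *Under the assumptions of Section 3.1, the following hold for all sufficiently large $n$.*

*(i) If $\limsup H/H^*<1$, the band is nonempty and $T_k(\underline\varepsilon_k)$ repels every mutant other than its silent variants.*

*(ii) If $\liminf H/H^*>1$, then $T_k(\varepsilon)$ can be invaded for every $\varepsilon\in[0,1)$.*

*Proof.* See Appendix A. ∎

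Part (i) covers defectors, flawless cooperators, and mutants that change their tolerance and accuracy together. The constant arises as follows. Per unit of squared deviation, the handshake is worth about $c\sqrt{H/(n\rho(1-\rho))}$, while the loss is $a\approx\gamma\sqrt{\log n/(n\rho(1-\rho))}$. In this regime larger groups favor stability, and longer games work against it.

### 3.3 The stability of a forgiving $T_k$ strategy

Silent variants leave room for drift. We remove them by replacing permanent defection with temporary carelessness. Strategies with two phases are familiar from games with imperfect monitoring (Abreu et al., 1986). Here the players supply the noise themselves.

Let $\rho>1/2$. The strategy $T_k^*$ starts in the normal phase.

- In the *normal* phase its mistake rate is $\varepsilon$. The next round is normal if at most $m$ members fail, and slack otherwise.
- In the *slack* phase its mistake rate is $\varepsilon'$. The next round is normal if at most $k$ members fail, and slack otherwise.

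**Proposition 3.** *Under the assumptions of Section 3.1, with $\rho\in(1/2,1)$, there are rates $\varepsilon\to1-\rho$ and $\varepsilon'\to\rho$ for which the expected share of contributors in every round is $\rho+o(1)$ and the following hold for all sufficiently large $n$.*

*(i) If $\limsup H/H^*<1$, then $T_k^*$ is evolutionarily stable and has a uniform invasion barrier, whose size may depend on $n$.*

*(ii) If $\liminf H/H^*>1$, then $T_k^*$ can be invaded.*

*Proof.* See Appendix B. ∎

Since $H^*\to\infty$ and $\rho$ can be chosen close to 1, we obtain the following.

**Corollary 1.** *Fix $\delta\in(0,1)$, $0<\beta<c$ and $\eta>0$. For every sufficiently large $n$, some completely probabilistic strategy is evolutionarily stable and earns at least $1-\eta$ times the payoff of full cooperation.*

## 4 The Cases Where No Strategy Is Stable

An evolutionarily stable strategy must be completely probabilistic, that is, $0<\sigma(h)<1$ for all $h$. Otherwise some history never occurs, and a mutant that differs only there is neutral. The next proposition shows that the order of the limits in Corollary 1 matters for all strategies.

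**Proposition 4.** *Fix $n$, $b$ and $c$. If $\delta$ is sufficiently close to 1, every completely probabilistic strategy can be invaded. Hence no strategy is evolutionarily stable.*

*Proof.* See Appendix C. ∎

The assumption on information is equally necessary. The argument is related to that of Selten (1980) for asymmetric contests, since a player's own action assigns it a role.

**Proposition 5.** *Suppose that players learn whether their own contributions were made and can condition on this. Then no strategy is evolutionarily stable, for any $n$, $b$, $c$ and $\delta$. Moreover, the strategies in Propositions 2(i) and 3(i) can be invaded.*

*Proof.* Suppose that $\sigma$ is stable. Consider the second-round decision of a player who was the only contributor in the first round. The strategy must randomize in the first round and at this decision, since otherwise some sequence of totals never occurs.

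Let $\tau$ change only the probability at this decision. Then $d_0$ is linear in the change and nonpositive for both signs, so $d_0=0$. At most one member of any group faces the decision. Each mutant partner therefore changes a player's expected payoff by the same amount, whatever the player's type and the group's composition. Hence every $d_j$ is zero, a contradiction.

For the second claim, let $\omega\in\{0,1\}$ be the mutant's first contribution. After a first total of $n-1$, let it shift its second-round probability by $s(\omega-\frac{n-1}{n})$, with $s>0$ small. Given this total, the shift has mean zero, and two mutants' shifts have covariance $-s^2/n^2$. The brackets computed in Lemma 1 give $d_0=0$ and

$$d_1=\delta\Pr(X=n-1)\,a\,s^2/n^2>0.\qquad∎$$

Two unaware mutant types arriving together can imitate this invader. One contributes surely in the first round and the other surely does not, in proportions $p:1-p$, and each applies the corresponding shift. Their average payoff then exceeds the residents'. The restriction to one mutant type at a time, which Choi and Huhh also make, therefore cannot be dropped from Propositions 2 and 3.

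## 5 Conclusion

This study treated the mistakes that support cooperation as a product of selection. Among constant rates, selection for accuracy stops at the lower end of the Choi–Huhh band. In large groups this rate withstands single mutant types with unlimited memory up to the horizon $(1-\beta/c)^2\log n$, and a forgiving version leaves no neutral mutants. Stability is impossible when a fixed game is repeated long enough or when players notice their own mistakes. The logarithmic threshold is sharp for the two families studied here. We have not determined the longest horizon at which some other strategy might be stable.

## Appendix A. The Proof of Proposition 2

We give a sufficient condition for repelling mutants and a necessary condition for resisting invasion, and then prove the proposition.

At a free history with $p=\sigma(h)$, let $B$ be binomial with parameters $n-1$ and $p$. Put

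$$\chi=\frac{B-(n-1)p}{(n-1)p(1-p)},\qquad J(h)=E\chi^2+3E|\chi|^3 .$$

If $p$ is bounded away from 0 and 1, then $J\sim1/(np(1-p))$. Define

$$Y^2=\sum_h\delta^{|h|}u^2w_2,\qquad r_j=\left|\sqrt{w_j}-\sqrt{w_2}\right|,\qquad R_j^2=\sum_h\delta^{|h|}r_j^2 .$$

These sums are finite.

**Lemma 2.** *Suppose that the hypothesis of Eq (1) holds, and that $a\ge a_0$ and $J\le J_0$ at all free histories. With $\theta=\frac12\sqrt{HJ_0}$,*

$$d_1\le\left[c(1+\theta+\theta^2)^2-c-a_0\right]Y^2 .$$

*Proof.* We have $|w_j-w_2|\le 2r_j\sqrt{w_2}+r_j^2$ and $|u|\le1$. The Cauchy–Schwarz inequality gives

$$\sum_h\delta^{|h|}|u|\,|w_j-w_2|\le2YR_j+R_j^2.\tag{4}$$

Let $P_j$ be the law of the next total at $h$ with $j$ mutants. Let $\mathcal H_j(h)=\sum_x(\sqrt{P_j(x)}-\sqrt{P_2(x)})^2$ be the squared Hellinger distance. Expanding the squares gives

$$\sum_xr_j(hx)^2=r_j(h)^2+\sqrt{w_j(h)w_2(h)}\;\mathcal H_j(h).$$

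Multiply by $\delta^{|h|+1}$ and sum over $h$. Since $r_j(\emptyset)=0$, we get $R_j^2=H\sum_h\delta^{|h|}\sqrt{w_jw_2}\,\mathcal H_j$. Also, $\sqrt{w_jw_2}\le w_2+r_j\sqrt{w_2}$. Thus, if $\mathcal H_j\le Ku^2$ wherever $w_jw_2>0$, then

$$R_j^2\le HK(Y^2+YR_j).\tag{5}$$

We now bound $\mathcal H_1$ at a free history. The total of $n-2$ residents and one mutant has density $1+u\chi$ with respect to the law of $B$. Adding another mutant's independent contribution to these two totals produces $P_2$ and $P_1$, and cannot increase their Hellinger distance. Hence $\mathcal H_1\le E(\sqrt{1+u\chi}-1)^2$.

For $t\ge-1$,

$$(\sqrt{1+t}-1)^2=\frac{t^2}{(1+\sqrt{1+t})^2}\le\frac{t^2}{4}(1+3|t|).$$

This is immediate for $t\ge0$. For $t<0$, use $\sqrt{1+t}\ge1+t$ and the convexity of $(2+t)^{-2}$ on $[-1,0]$.

It follows that $\mathcal H_1\le J_0u^2/4$. At non-free histories with $w_1w_2>0$, both sides vanish. Eq (5) gives $R_1^2\le\theta^2(Y^2+YR_1)$, so $R_1\le(\theta+\theta^2)Y$. Substituting into Eqs (4) and (1) completes the proof. ∎

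For the necessary condition, all expectations refer to a group of residents. In a round with $p=\sigma(h)\in(0,1)$, put

$$\xi=\frac{X-np}{np(1-p)}.$$

Let $u$ be any real function supported on finitely many free continuations of $h$, possibly including $h$. Number the rounds from $h$ by $t=0,1,\dots$, put $Z_t=\sum_{i<t}u_i\xi_i$, and define

$$L_h(u)=cE\sum_t\delta^tu_t,\qquad Q_h(u)=E\sum_t\delta^t\left(cu_tZ_t-a_tu_t^2\right),$$

$$\alpha(h)=\sup_u\,[L_h(u)+Q_h(u)]\in[0,\infty].$$

**Lemma 3.** *Suppose that no mutant invades $\sigma$. At every free history with $w_0(h)>0$, and for every real $\lambda$,*

$$\delta E\left[\xi^2\alpha(hX)\right]\le a(h),\tag{6}$$

$$\alpha(h)\ge c\lambda-a(h)\lambda^2+\delta E\left[(1+\lambda\xi)^2\alpha(hX)\right],\tag{7}$$

*where $0\cdot\infty=0$.*

*Proof.* For small $s$, $\sigma+su$ is a strategy. On the support of $u$ it has $w_j=w_0(1+jsZ_t+O(s^2))$. Lemma 1 gives $d_0=0$ and

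$$d_1=s^2\delta^{|h|}w_0(h)Q_h(u)+O(s^3).$$

Therefore $Q_h(u)\le0$ for all $u$.

For each $x$, choose an admissible function $u^x$ on the continuations of $hx$. Given a real number $\zeta$, let $u(h)=\lambda$ and let $u=(\zeta+\lambda\xi(x))u^x$ from $hx$ onward. The definitions give

$$\zeta L_h(u)+Q_h(u)=\zeta c\lambda-a(h)\lambda^2+\delta E\left[(\zeta+\lambda\xi)^2(L_{hX}+Q_{hX})(u^X)\right].$$

Take the supremum over the $u^x$. The choice $\zeta=0$, $\lambda=1$ yields Eq (6), and $\zeta=1$ yields Eq (7). ∎

The proof of Proposition 2 uses the notation

$$y=m-(n-1)\varepsilon,\qquad z=\frac{y}{\sqrt{(n-1)\varepsilon p}}.$$

Both quantities decrease in $\varepsilon$. Uniformly for $0\le z\le2\sqrt{\log n}$, we have $\varepsilon\to1-\rho$, and Stirling's formula gives

$$\psi\asymp n^{-1/2}e^{-z^2/2}.\tag{8}$$

Here $\asymp$ means that the ratio stays between two positive constants.

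*Proof of (i).* Since $\delta\le\delta/D\le H\le\log n$, Eqs (3) and (8) give $g=n^{1/2+o(1)}e^{-z^2/2}$ in this range of $z$. For each fixed $\eta\in(0,1)$ and large $n$, we therefore have $g>\gamma$ at $z=\sqrt{(1-\eta)\log n}$ and $g<\gamma$ at $z=\sqrt{(1+\eta)\log n}$. By Proposition 1, the band is nonempty and $z^2\sim\log n$ at $\underline\varepsilon_k$. At this rate,

$$a\sim\gamma\sqrt{\frac{\log n}{n\rho(1-\rho)}},\qquad J\sim\frac1{n\rho(1-\rho)}.\tag{9}$$

Thus $\theta\to0$, and the bracket in Lemma 2 equals

$$\frac{(1+o(1))c\sqrt H-(1+o(1))\gamma\sqrt{\log n}}{\sqrt{n\rho(1-\rho)}}<0.\tag{10}$$

Let $\tau$ be a mutant that is not a silent variant. Histories before the breakdown are free. After it, $g=0$ and $u\ge0$. Hence $d_0\le0$, and we are done unless $u=0$ at every history after the breakdown with $w_1>0$.

In that case, induction on $|h|$ shows that $w_2(h)>0$ implies $w_1(h)>0$. Indeed, before the breakdown a resident takes both actions with positive probability, and afterward mutant and resident agree. Lemma 2 therefore applies.

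Since $\tau$ is not silent, there is a shortest history with $w_0>0$ and $u\ne0$. There $w_2=w_0$, so $Y>0$. Eq (10) gives $d_1<0$. ∎

*Proof of (ii).* Fix $\eta\in(0,1)$ with $H\ge(1+\eta)H^*$ for large $n$. Suppose that, along a subsequence, some $T_k(\varepsilon)$ with $\varepsilon<1$ cannot be invaded. If $\varepsilon=0$, then $g=0$ and a defector invades. So $0<\varepsilon<1$, and Lemma 1 forces $g=\gamma$.

The value $\alpha$ is the same at all histories before the breakdown. By Eq (6), it is finite and $a\ge0$, so $z\ge0$. Put

$$\iota=n\varepsilon p\,E[\xi^2\mathbf 1_{X>k}]\in(0,1].$$

Since $E[\xi\mathbf 1_{X>k}]=\psi\ge0$, Eq (7) gives, for $\lambda>0$,

$$D\alpha+a\lambda^2\ge c\lambda+\frac{\delta\iota}{n\varepsilon p}\,\alpha\lambda^2 .$$

The choice $\lambda^2=n\varepsilon pD/(\delta\iota)$ cancels $\alpha$ and leaves $a\lambda\ge c$. By Eq (3), this means

$$\gamma^2z^2\,\frac D\delta\ \ge\ c^2\iota\,\frac{n-1}{n}.\tag{11}$$

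We show that Eq (11) fails. The equality $g=\gamma$ gives

$$\frac{(b-c)p\psi}{\gamma}=\frac D\delta=\frac1H+1-S\le2.\tag{12}$$

By Eq (8), this requires $z^2\ge\frac12\log n$ for large $n$. Hence $z\to\infty$ and $y\to\infty$.

A breakdown requires $|X-np|\ge y$, and $E(X-np)^4\le3(n\varepsilon p)^2+n\varepsilon p$. Therefore

$$1-\iota\le\frac{3n\varepsilon p+1}{y^2}\to0,\qquad z^2(1-S)\le\frac{n}{n-1}(1-\iota)\to0.\tag{13}$$

The right side of Eq (11) thus tends to $c^2$. There are two cases for the left side.

If $z^2\le(1+\eta/2)\log n$, it equals $\gamma^2z^2/H+o(1)$. This is at most $c^2\frac{1+\eta/2}{1+\eta}+o(1)$, a contradiction.

Throughout the remaining range of $z$, for large $n$,

$$\frac{d}{d\varepsilon}\log(z^2\psi)=\frac{y(1-2/z^2)-1+2\varepsilon}{\varepsilon p}>0 .$$

So $z^2\psi$ is at most its value at $z^2=(1+\eta/2)\log n$. By Eqs (8) and (12), the left side of Eq (11) is then $O(n^{-\eta/4}\log n)$, again a contradiction. ∎

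## Appendix B. The Proof of Proposition 3

We first choose the two rates.

**Lemma 4.** *For large $n$ there are rates $\varepsilon\to1-\rho$ and $\varepsilon'\to\rho$ at which every history is free for $T_k^*$. Eq (9) holds in both phases, and $z^2\sim\log n$. The probability that a given round is slack tends to zero, uniformly over rounds.*

*Proof.* Let $\psi'$, $S'$ and $z'$ denote the quantities for the slack phase, with $(k,\varepsilon')$ in place of $(m,\varepsilon)$. The function $\psi$ increases on $(0,m/(n-1))$. By Eq (8), for each $t\in[n^{-5/4},n^{-3/4}]$ there is a unique $\varepsilon(t)$ in this interval with $\psi=t$. It is continuous in $t$, and

$$z^2=2\log(1/t)-\log n+O(1).$$

Define $\varepsilon'(t)$ in the same way by $\psi'=t$. Uniformly in $t$, we have $\varepsilon\to1-\rho$, $\varepsilon'\to\rho$ and $z,z'\to\infty$. Chebyshev's inequality gives $S,S'\to1$, which proves the claim about slack rounds.

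Subtracting the payoff recursions of the two phases shows that the normal value exceeds the slack value by

$$\Gamma=\frac{(b-c)(\varepsilon'-\varepsilon)}{1-\delta(S-S')}\sim\beta(2\rho-1)n .$$

In both phases $g=\delta\Gamma t$. This is below $\gamma$ at $t=n^{-5/4}$ and above it at $t=n^{-3/4}$. Hence $g=\gamma$ at some $t\asymp1/n$, where $z^2\sim z'^2\sim\log n$. The formula for $a/g$ in Eq (3) applies to each phase with its own tolerance and rate, and gives Eq (9). ∎

Proposition 3 now follows.

*Proof.* Lemma 4 gives the share of contributors.

(i) Every history is free and has $w_0>0$. Every mutant therefore has $d_0=0$ and, by considering a shortest history with $u\neq0$, also $Y>0$. Lemma 2 and Eq (10) give $d_1\le-\kappa Y^2$, where $\kappa>0$ does not depend on the mutant. This proves stability.

For the uniform barrier, fix $n$. All constants below are independent of the mutant and the history. The entries of $P_0$ are bounded away from zero and $P_j=P_0+O(|u|)$, so $\mathcal H_j=O(u^2)$. Eq (5) gives $R_j=O(Y)$ for every $j$.

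For a player of either type with $j$ mutant partners, the bracket in Eq (2) is $jcu+O(u^2)$. Hence

$$d_j=\sum_h\delta^{|h|}\left[jcu(w_{j+1}-w_j)+O(u^2)(w_{j+1}+w_j)\right].$$

Eq (4) and the bound $\sum_h\delta^{|h|}u^2w_j\le(Y+R_j)^2$ show that $d_j=O(Y^2)$. Consequently

$$W(\mu)\le Y^2\left[-\kappa\mu(1-\mu)^{n-2}+O(\mu^2)\right],$$

which is negative on a range of $\mu$ common to all mutants.

(ii) Suppose that no mutant invades. The value $\alpha$ is the same at all normal histories and is finite by Eq (6). Dropping the nonnegative slack terms from Eq (7) yields Eq (11) as before, with $D=1-\delta S$. Since $z^2\sim\log n$, Eq (13) holds. Eq (11) then gives $(1+o(1))\gamma^2\log n/H\ge c^2-o(1)$, contrary to $\liminf H/H^*>1$. ∎

## Appendix C. The Proof of Proposition 4

Suppose that $\delta\ge1/2$ and that $\sigma$ is completely probabilistic and cannot be invaded. Applying Lemma 1 to changes at a single history shows that every history is free. Below, $C$ denotes a large constant that depends only on $n,b,c$ and may change from line to line.

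Define

$$\ell(h)=1+v(h)-\inf v,\qquad f(q)=\inf\{\alpha(h):\ell(h)\le q\},\qquad F=\min(1,f),$$

for $q\ge2$. Both $f$ and $F$ are nonincreasing. The idea is that near the lowest continuation payoff there is little room for punishment, so $a$ is too small to deter a handshake.

Since $\delta Ev(hX)\le v(h)$ and $(1-\delta)\inf v\le b$,

$$\delta E\,\ell(hX)\le\ell(h)+b.\tag{14}$$

**Lemma 5.** *At every history, $a(h)\le C\ell(h)$ and $E[\xi^2]\,f(C\ell(h))\le C\ell(h)$. Moreover, $F(q)\ge1/(Cq)$.*

*Proof.* Let $p=\sigma(h)$ and

$$\phi(s)=\delta\sum_x\ell(hx)\binom nxs^x(1-s)^{n-x}.$$

Then $\phi(p)\le C\ell(h)$, $|\phi'(p)|=n\gamma$ and $\phi''(p)=-n(n-1)a(h)$. These facts are unchanged when contributions and failures are interchanged, so assume $p\le1/2$.

Let $\pi_x$ be the $x$th term of $\phi(p)$, and put $M=\sum_x\pi_xx/p$. The formula for $\phi'$ gives $M\le n\gamma+2n\phi(p)\le C\ell(h)$. Keeping only the negative terms of $\phi''$ gives $\phi''(p)\ge-4nM$. Hence $a(h)\le C\ell(h)$.

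The inequalities $\pi_0\le\phi(p)$ and $\pi_1/p\le M$ show that $\ell(h0)$ and $\ell(h1)$ are at most $C\ell(h)$. Also,

$$E[\xi^2\mathbf 1_{X\le1}]=(1-p)^{n-2}+\frac{(1-p)^{n-3}(1-np)^2}{np}\ge\frac1{Cp}.$$

For the inequality, use the second term if $np\le1/2$ and the first otherwise. Since $E\xi^2\le1/p$, Eq (6) proves the second claim.

Finally, Eq (7) gives $\alpha(h)\ge\max_\lambda[c\lambda-C\ell(h)\lambda^2]$, which proves the third. ∎

**Lemma 6.** *There is an integer $C_0\ge2$, depending only on $n,b,c$, such that for all integers $2\le q\le N\le H$,*

$$f(q)\ge\frac1{C_0}\sqrt{\Lambda\,F(C_0N)},\qquad\text{where }\Lambda=\sum_{t=0}^{N-1}\frac1{q+t}\ge\frac12 .$$

*Proof.* Start from a history $h$ with $\ell(h)\le q$. For $t\le H$ we have $\delta^t\ge1/e$, so Eq (14) gives $E\ell_t\le e(q+bt)$.

Put $u_t=1/(q+t)$ if $t<N$ and $\ell_t\le2e(1+b)(q+t)$, and put $u_t=0$ otherwise. For each $t<N$, Markov's inequality shows that $u_t\neq0$ with probability at least $1/2$. Hence $L_h(u)\ge\Lambda/C$.

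Lemma 5 gives $E\sum_t\delta^ta_tu_t^2\le C\Lambda$. Since $Z_t$ is a martingale, the same lemma gives

$$EZ_t^2=E\sum_{i<t}u_i^2\xi_i^2\le\frac{C\Lambda}{F(CN)}.$$

Using $|Eu_tZ_t|\le(EZ_t^2)^{1/2}/(q+t)$, together with $\Lambda\ge1/2$ and $F\le1$, we obtain

$$Q_h(u)\ge-C\Lambda^{3/2}F(CN)^{-1/2}.$$

Now maximize the resulting lower bound for $\lambda L_h(u)+\lambda^2Q_h(u)$ over $\lambda>0$. ∎

We can now prove Proposition 4.

*Proof.* Taking $N=q$ in Lemma 6 gives $F(q)\ge\sqrt{F(C_0q)}/(2C_0)$. Iterate this $j$ times and apply the last claim of Lemma 5. Whenever $C_0^jq\le H$,

$$F(q)\ge(2C_0)^{-2}\,(CC_0^jq)^{-2^{-j}}.$$

The last factor tends to 1 as $j\to\infty$. Thus, for each fixed integer $q\ge2$, we have $F(q)\ge f_0:=1/(8C_0^2)$ once $H$ exceeds a bound that does not depend on $\sigma$.

Next apply Lemma 5 at a history with $\ell\le2$. Since $E\xi^2\ge4/n$, there are an integer $q_0\ge2$ and a constant $C_1$, both depending only on $n,b,c$, such that $f(q_0)\le C_1$.

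The harmonic series diverges, so we can fix $N\ge q_0$ with $\sqrt{\Lambda f_0}/C_0>C_1$, where $\Lambda$ is computed at $q=q_0$. For all sufficiently large $H$, we have $N\le H$ and $F(C_0N)\ge f_0$. Lemma 6 then gives $f(q_0)>C_1$, a contradiction. ∎
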